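# Convex Control Synthesis for Switched Linear Systems on Arbitrary Path-Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For arbitrarily switched linear systems with quadratic cost, Ninite, Banse, Berger and Jungers certify a policy by a min–max of quadratic functions, indexed by a path-complete graph and a reachability graph. Their synthesis problem has a convex formulation for complete graphs and is otherwise treated by alternating optimization. We show that its guarantees can be reached by convex optimization on every graph, provided that the local policies may be nonlinear. Given $\varepsilon\in(0,1]$ and a bound $\kappa$ on the normalized system and certificate matrices, we construct one semidefinite program that admits every certificate within this bound. Each feasible point yields a policy whose worst-case cost is at most $1+\varepsilon$ times the associated min–max function. If the nodes of the reachability graph have at most $r$ elements, the program has size $(r\log_2(4\kappa/\varepsilon))^{O(r)}$ times a polynomial in the problem dimensions. For dual De Bruijn graphs, a second program gives the same guarantee with no loss and no bound $\kappa$. Finally, replacing a two-node graph by a complete one can require exponentially many nodes in the state dimension.

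## 1 Introduction

A controller for a system that switches unpredictably among known modes should come with a bound on its worst-case cost. For linear dynamics and quadratic cost, Ninite et al. [1] obtain such bounds from two graphs. A *path-complete graph* carries one quadratic function per node. A *reachability graph*, whose nodes are sets of nodes of the first graph, carries one linear gain per node. Bellman inequalities along the edges then certify a piecewise-linear policy.

When the first graph is complete, the sets can be singletons, and a change of variables gives linear matrix inequalities (LMIs). In general, one gain must serve several quadratic functions, and this change of variables fails. The alternating method used instead in [1] needs a feasible starting point and has no global guarantee. Yet the best bounds on the building benchmark of [1] come from graphs that are not complete. This raises the following question:

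*Can one convex program, of size comparable to that of the given graphs, deliver a policy and a bound as good as the global optimum of the nonconvex problem?*

We answer positively when the sets in the reachability graph have bounded size, at a cost that is polylogarithmic in the accuracy and the conditioning. We do not solve the nonconvex problem itself. We enlarge its set of certificates to a convex set, every point of which is still backed by a policy.

**Contributions.**

- We index gains by probability vectors on the nodes of the reachability graph, and add one linear constraint expressing concavity in that vector. The resulting conditions are convex and admit every certificate of [1] (Proposition 2). They certify a policy scheduled on the least favourable vector (Theorem 1).
- For certificates bounded by $\kappa$, we reduce these conditions to one semidefinite program (SDP), losing a factor $1+\varepsilon$ in the bound (Theorem 2). For sets of bounded size, the SDP is polynomial in the state and input dimensions, the numbers of modes and nodes, and $\log(\kappa/\varepsilon)$.
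- For dual De Bruijn graphs, the non-complete graphs used in the experiments of [1], we give an SDP with neither $\varepsilon$ nor $\kappa$ (Theorem 3).
- We exhibit systems of dimension $n$ that are certified on a two-node graph, but on no complete graph with fewer than $(3/2)^{n/2}$ nodes (Theorem 4). Thus Theorem 2 cannot be obtained by passing to a complete graph.

**Related work.** Path-complete graphs were introduced for stability analysis in [2]. To our knowledge, the existing convex synthesis results in this framework all use complete graphs: [3, 4] for stabilization and [1, 5] for performance. The hierarchy of [4] detects every stabilizable system, using graphs whose size is exponential in a horizon. Synthesis with composite quadratic functions [6] leads to bilinear conditions.

Closest in spirit is the work of Legat, Raković and Jungers [7], who convexify the search for control invariant sets through support functions. They fix a conic partition in advance, much as [8] fixes a polyhedral configuration. We partition only a simplex whose dimension does not depend on the system, and we retain every certificate within the bound $\kappa$. Topological obstructions to convexifying sets of gains [9] do not apply here, because we do not parametrize the gains.

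Several ingredients are classical. Parameter-dependent Lyapunov matrices are standard in robust and gain-scheduled control [10]. Our concavity constraint rests on the parallel sum of matrices [11]. Concavity in a belief is central to games with incomplete information [12], and least favourable weights are used in multi-model control [13]. We also use matrix sums of squares [14] and polynomial approximation on geometric meshes [15]. Theorem 3 combines scenario trees [16] with the idea of composing node functions with the dynamics, known from stability analysis [2, 17]. Other lower bounds on the complexity of Lyapunov functions appear in [18].

**Outline.** Section 2 states the problem and Section 3 collects the tools. Section 4 presents the convex conditions and the policy. Section 5 turns them into finite SDPs. Section 6 gives the comparison with complete graphs.

**Notation.** We write $\langle M\rangle=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The simplex of probability vectors on a finite set $A$ is $\Delta_A$. The *size* of an SDP is its number of scalar variables plus the number of scalar entries in its constraints.

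## 2 Problem statement

We consider the system
$$x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad \sigma(k)\in\langle M\rangle,$$
with stage cost $x^\top Qx+u^\top Ru$, where $Q,R\succ0$. After a change of coordinates, the cost is $c(x,u)=|x|^2+|u|^2$, and we use these coordinates throughout. For a policy $\phi:\mathbb R^n\to\mathbb R^m$, let $J^\phi(x)$ be the supremum over $\sigma$ of the total closed-loop cost from $x$.

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a finite graph with labeled edges $(\alpha,\beta,i)\in\mathcal S\times\mathcal S\times\langle M\rangle$. It is *path-complete* if every finite mode sequence labels a path. It is *complete* if every node has an outgoing edge with every label.

**Definition 1 (Reachability graph [1]).** A reachability graph of $\mathcal G$ is a complete graph $\mathcal H=(\mathcal S_{\mathcal H},\mathcal E_{\mathcal H})$ whose nodes are nonempty subsets of $\mathcal S$, with the following property. For every $(A,B,i)\in\mathcal E_{\mathcal H}$ and $\beta\in B$, there is $\alpha\in A$ with $(\alpha,\beta,i)\in\mathcal E$.

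We fix $\mathcal G$ and $\mathcal H$, and call $r=\max_{A\in\mathcal S_{\mathcal H}}|A|$ the *width*.

**Definition 2 (Certificate).** A family $P=\{P_\alpha\}_{\alpha\in\mathcal S}$ of positive semidefinite matrices is a *certificate* if there are gains $\{K_A\}_{A\in\mathcal S_{\mathcal H}}$ such that
$$P_\alpha\succeq I+K_A^\top K_A+(A_i+B_iK_A)^\top P_\beta(A_i+B_iK_A)\tag{1}$$
for all $A\in\mathcal S_{\mathcal H}$ and all $(\alpha,\beta,i)\in\mathcal E$ with $\alpha\in A$.

For any family $P$, put
$$V_P(x)=\min_{A\in\mathcal S_{\mathcal H}}\max_{\alpha\in A}x^\top P_\alpha x.$$
By [1, Theorem 1], a certificate yields a policy with $J^\phi\le V_P$.

We assume that every node of $\mathcal G$ has an outgoing edge and belongs to some $A\in\mathcal S_{\mathcal H}$. Other nodes can be deleted repeatedly, without losing a certificate or increasing $V_P$.

**Definition 3 (Domination).** An SDP whose variables include $P$ *dominates* a set of certificates within a factor $\theta\ge1$ if

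1. every certificate in the set extends to a feasible point, and
2. every feasible point yields a policy $\phi$ with $J^\phi\le\theta V_P$ on $\mathbb R^n$.

Our goal is to construct small dominating SDPs.

## 3 Preliminaries

### 3.1 Robust Bellman inequality

**Proposition 1** ([1, Proposition 2])**.** *If $V:\mathbb R^n\to\mathbb R_{\ge0}$ and $\phi$ satisfy*
$$V(x)\ge c(x,\phi(x))+\max_{i\in\langle M\rangle}V(A_ix+B_i\phi(x))\qquad\forall x\in\mathbb R^n,\tag{2}$$
*then $J^\phi\le V$.*

### 3.2 Inverse quadratic forms

For $Z\succeq0$, let $q_Z(z)=\sup_y\,(2y^\top z-y^\top Zy)$. This equals $z^\top Z^\dagger z$ on the range of $Z$, and $+\infty$ elsewhere. We use two standard Schur complement facts. First, for $Z,Z'\succeq0$,
$$FZF^\top\preceq Z'\quad\Longleftrightarrow\quad q_{Z'}(Fz)\le q_Z(z)\ \ \forall z.\tag{3}$$
Second, if $Z=\begin{bmatrix}S&Y^\top\\Y&*\end{bmatrix}\succeq0$ with $S$ of order $n$, then
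$$\min_u q_Z(x,u)=q_S(x).\tag{4}$$
When $Z\succ0$, the minimizer is $u=YS^{-1}x$. The letters $S$ and $Y$ always denote these blocks of the corresponding matrix $Z$.

We also need the following identity, which is checked by expanding its right-hand side.

**Lemma 1.** *Let $L,L'\succ0$ and $N=L'^{-1}-FL^{-1}F^\top$. Then*
$$N=NL'N+FL^{-1}\,(L-F^\top L'F)\,L^{-1}F^\top.$$

## 4 Deriving convex conditions and scheduled policies

Define
$$G_i=\begin{bmatrix}A_i&B_i\\I&0\\0&I\end{bmatrix},$$
and fix a number $\kappa\ge\max_i\|G_i\|^2$. Note that $\kappa\ge1$. For $\lambda\in\Delta_A$, write $P(\lambda)=\sum_{\alpha\in A}\lambda_\alpha P_\alpha$.

For each $A$ and $i$, fix one edge $(A,B,i)\in\mathcal E_{\mathcal H}$ and a map $p:B\to A$ with $(p(\beta),\beta,i)\in\mathcal E$ for all $\beta\in B$. Define $T_{A,i}:\Delta_B\to\Delta_A$ by $(T_{A,i}\mu)_\alpha=\sum_{\beta:\,p(\beta)=\alpha}\mu_\beta$.

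**Definition 4 (Scheduled inequalities).** Let $\eta\ge0$. Consider matrices with $I\preceq P_\alpha\preceq\kappa I$, and arbitrary functions $Z_A$ from $\Delta_A$ to the symmetric matrices of order $n+m$. They satisfy the *scheduled inequalities with tolerance $\eta$* if
$$\begin{bmatrix}P(\lambda)&I\\I&S_A(\lambda)\end{bmatrix}\succeq-\eta I,\tag{5a}$$
$$I-Z_A(\lambda)\succeq-\eta I,\tag{5b}$$
$$\begin{bmatrix}S_B(\mu)&0\\0&I\end{bmatrix}-G_iZ_A(T_{A,i}\mu)G_i^\top\succeq-\eta I,\tag{5c}$$
$$2\begin{bmatrix}Z_A(\lambda)&0\\0&Z_A(\lambda')\end{bmatrix}-\begin{bmatrix}I\\I\end{bmatrix}Z_A\!\left(\frac{\lambda+\lambda'}2\right)\begin{bmatrix}I\\I\end{bmatrix}^\top\succeq-\eta I,\tag{5d}$$
for all the fixed edges $(A,B,i)$, all $\lambda,\lambda'\in\Delta_A$ and all $\mu\in\Delta_B$.

These constraints are affine in $(P,Z)$. We first show that every certificate satisfies them, and record a factorization needed in Section 5.

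**Proposition 2.** *Let $P$ be a certificate with gains $K_A$ and with $P_\alpha\preceq\kappa I$ for all $\alpha$. Put $C_A=\begin{bmatrix}I\\K_A\end{bmatrix}$ and*
$$Z_A(\lambda)=C_AP(\lambda)^{-1}C_A^\top.$$
*Then $(P,Z)$ satisfies the scheduled inequalities with tolerance $0$. More precisely, each left-hand side $\Phi$ in (5) has the form*
$$\Phi=H_1^\top\Lambda_1H_1+H_2^\top\Lambda_2H_2,\tag{6}$$
*with the following properties.*

1. *Each $\Lambda_h$ is affine in the parameters $\lambda,\lambda',\mu$, and $0\preceq\Lambda_h\preceq\kappa I$.*
2. *Each of $\Phi,H_1,H_2$ is a sum of a term without inverses and at most three terms $XP(\cdot)^{-1}X'$. Here $X,X'$ are constant, $\|X\|\|X'\|\le2\kappa$, and the argument of $P$ is one of the arguments of $Z$ in the inequality. For $H_1$ and $H_2$, the term without inverses is a constant of norm at most $1$.*

*Proof.* Inequality (1) reads
$$P_\alpha\succeq(G_iC_A)^\top\operatorname{diag}(P_\beta,I)\,G_iC_A.$$
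Every node has an outgoing edge, so $P_\alpha\succeq C_A^\top C_A\succeq I$ for $\alpha\in A$. It follows that $\|C_A\|^2\le\kappa$ and $\|G_iC_A\|^2\le\kappa$.

For (5a), take $H_1=[\,I\ \ P(\lambda)^{-1}]$, $\Lambda_1=P(\lambda)$ and a zero second term. For the other inequalities, apply Lemma 1 with the following data.

| | $L$ | $L'$ | $F$ |
|---|---|---|---|
| (5b) | $P(\lambda)$ | $I$ | $C_A$ |
| (5c) | $P(T_{A,i}\mu)$ | $\operatorname{diag}(P(\mu),I)$ | $G_iC_A$ |
| (5d) | $P((\lambda+\lambda')/2)$ | $\frac12\operatorname{diag}(P(\lambda),P(\lambda'))$ | $[\,I\ \ I\,]^\top$ |

For (5d), multiply the identity on the left by $\operatorname{diag}(C_A,C_A)$ and on the right by its transpose.

In each case, $\Lambda_1=L'$ and $\Lambda_2=L-F^\top L'F$. For (5b), $\Lambda_2\succeq0$ was shown above. For (5c), it follows by averaging (1) over the edges $(p(\beta),\beta,i)$ with weights $\mu_\beta$. For (5d), $\Lambda_2=0$. The remaining bounds are read off from Lemma 1. ∎

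We now construct a policy from any solution of (5). Given $\varepsilon\in(0,1]$, let
$$\zeta=\text{the largest power of two not exceeding }\frac{\varepsilon}{128\kappa^3},\qquad\eta=\zeta^5.\tag{7}$$
Put $\hat Z_A=Z_A+\zeta I$ and $\hat S_A=S_A+\zeta I$. The proof below shows that these matrices are positive definite. Let
$$W_A(x)=\sup_{\lambda\in\Delta_A}x^\top\hat S_A(\lambda)^{-1}x.$$
At the state $x$, choose a node $A$ minimizing $W_A(x)$. Then choose any $\lambda^\star\in\Delta_A$ with $x^\top\hat S_A(\lambda^\star)^{-1}x\ge(1-\eta)W_A(x)$, and apply
$$\phi(x)=Y_A(\lambda^\star)\,\hat S_A(\lambda^\star)^{-1}x.\tag{8}$$
This is a static state feedback, and it uses no information on the modes.

**Theorem 1.** *Let $\kappa\ge\max_i\|G_i\|^2$ and $\varepsilon\in(0,1]$. Assume that $(P,Z)$ satisfies the scheduled inequalities with the tolerance $\eta$ in (7). Then the policy (8) and the function $V=(1-7\varepsilon/16)^{-1}\min_AW_A$ satisfy (2), and*
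$$J^\phi\le V\le(1+\varepsilon)V_P.$$

*Proof.* **Step 1: consequences of (5).** Testing (5d) with $\lambda'=\lambda$ on vectors $(y,-y)$ gives $Z_A\succeq-\frac\eta2I$. With (5b), this yields $\frac\zeta2I\preceq\hat Z_A\preceq2I$. Fix $A$ and write $q_\lambda(z)=z^\top\hat Z_A(\lambda)^{-1}z$. Then
$$q_\lambda\le\frac4\zeta\,q_{\lambda'}\qquad\forall\lambda,\lambda'\in\Delta_A.\tag{9}$$

By (5a), $\hat S_A(\lambda)^{-1}\preceq P(\lambda)+\eta I\preceq(1+\eta)P(\lambda)\preceq2\kappa I$. Hence
$$W_A(x)\le(1+\eta)\max_{\alpha\in A}x^\top P_\alpha x\le2\kappa|x|^2.\tag{10}$$

By (5c) and $\hat S_B\succeq I/(2\kappa)$,
$$G_i\hat Z_A(T_{A,i}\mu)G_i^\top\preceq\operatorname{diag}(\hat S_B(\mu),I)+2\kappa\zeta I\preceq(1+4\kappa^2\zeta)\operatorname{diag}(\hat S_B(\mu),I).$$
Apply (3) and take the supremum over $\mu$. For all $x$ and $u$, this gives
$$c(x,u)+W_B(A_ix+B_iu)\le(1+4\kappa^2\zeta)\sup_{\lambda\in\Delta_A}q_\lambda(x,u).\tag{11}$$

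Finally, (5d) remains true with $\hat Z_A$ in place of $Z_A$, because $[\,I\ I\,]^\top[\,I\ I\,]\preceq2I$. Since $\eta I\preceq2\zeta^4\hat Z_A$, (3) gives
$$\tfrac12(q_\lambda+q_{\lambda'})\le(1+\zeta^4)\,q_{(\lambda+\lambda')/2}.\tag{12}$$

**Step 2: the chosen input serves every $\lambda$.** Fix $x$, and let $A$ and $\lambda^\star$ be as in (8). Write $W=W_A(x)$, $q_\star=q_{\lambda^\star}$ and $z^\star=(x,\phi(x))$. By (4), $\phi(x)$ minimizes $q_\star(x,\cdot)$, and $q_\star(z^\star)\ge(1-\eta)W$.

Take any $\lambda\in\Delta_A$. Write $\zeta=2^{-j}$, where $j\ge7$, and put $s=\zeta^2$ and $\bar\lambda=(1-s)\lambda^\star+s\lambda$. The point $\bar\lambda$ is reached from $\lambda$ by taking the midpoint with $\lambda^\star$ exactly $2j$ times. Induction on (12) therefore gives
$$(1-s)q_\star+sq_\lambda\le(1+\zeta^4)^{2j}q_{\bar\lambda}\le(1+\zeta^3)\,q_{\bar\lambda}.\tag{13}$$
The last step uses $(1+\zeta^4)^{2j}\le1+4j\zeta^4$ and $4j\zeta\le1$.

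Let $z=(x,\bar u)$, where $\bar u$ minimizes $q_{\bar\lambda}(x,\cdot)$, and let $d=z-z^\star$. By (4), $q_{\bar\lambda}(z)\le W$. The state component of $d$ is zero, so the optimality of $\phi(x)$ gives $q_\star(z)=q_\star(z^\star)+q_\star(d)$. Evaluating (13) at $z$, we obtain
$$(1-s)q_\star(d)+sq_\lambda(z)\le\big[1+\zeta^3-(1-s)(1-\eta)\big]W\le s(1+2\zeta)W.$$
The triangle inequality, (9) and the Cauchy–Schwarz inequality now yield
$$\begin{aligned}q_\lambda(z^\star)&\le\Big(\sqrt{q_\lambda(z)}+\sqrt{4q_\star(d)/\zeta}\Big)^2\\&\le\Big(\frac1s+\frac4{\zeta(1-s)}\Big)\big(sq_\lambda(z)+(1-s)q_\star(d)\big)\\&\le(1+8\zeta)(1+2\zeta)W.\end{aligned}$$

**Step 3: the Bellman inequality.** We have $(1+4\kappa^2\zeta)(1+8\zeta)(1+2\zeta)\le e^{14\kappa^2\zeta}\le1+28\kappa^2\zeta$. By (10), $W\le2\kappa\,c(z^\star)$. Thus (11) and Step 2 give, for every $i$,
$$c(z^\star)+W_B(A_ix+B_i\phi(x))\le W+56\kappa^3\zeta\,c(z^\star)\le W+\tfrac{7\varepsilon}{16}\,c(z^\star).$$
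Since $W=\min_{A'}W_{A'}(x)$ and $W_B\ge\min_{A'}W_{A'}$, this proves (2). Proposition 1 gives $J^\phi\le V$. The upper bound on $V$ follows from (10) and $1+\eta\le1+\varepsilon/8\le(1+\varepsilon)(1-7\varepsilon/16)$. ∎

**Remark 1.** Inequality (5d) is essential, because $\lambda$ carries information about modes that have not yet occurred. Consider $x_{k+1}=\pm2x_k+u_k$, which no policy stabilizes. Take $\mathcal S=\{1,2\}$, all edges $(i,j,i)$, $\mathcal S_{\mathcal H}=\{\mathcal S\}$ and $\kappa=6$. Then (5a)–(5c) hold with $P_1=P_2=5$ and $Z(\lambda)=\frac15\sum_i\lambda_i[\,1\ \ {-A_i}\,]^\top[\,1\ \ {-A_i}\,]$. Inequality (5d) makes $q_\lambda$ nearly concave in $\lambda$, which allows the minimum over $u$ and the maximum over $\lambda$ to be exchanged.

## 5 Semidefinite programming formulations

### 5.1 SDP formulation for general graphs

The scheduled inequalities involve infinitely many variables and constraints, and gridding the simplices would cost a power of $\kappa/\varepsilon$. The factorization (6) lets us reduce this to a power of $\log(\kappa/\varepsilon)$.

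**Theorem 2.** *Let $\mathcal H$ be a reachability graph of $\mathcal G$ of width $r$. Let $\kappa\ge\max_i\|G_i\|^2$ and $\varepsilon\in(0,1]$. There is an explicit SDP of size*
$$M\,|\mathcal S_{\mathcal H}|\,(n+m)^2\,\big(r\log_2(4\kappa/\varepsilon)\big)^{O(r)}$$
*that dominates, within the factor $1+\varepsilon$, the set of all certificates with $P_\alpha\preceq\kappa I$ for every $\alpha$. The constant in the exponent is absolute.*

*Proof.* Take $\eta$ from (7) and set $D=\lceil\log_2(2^{11}r\kappa^3/\eta)\rceil$. For a matrix power series $E(t)=\sum_aE_at^a$, put $\|E\|_1=\sum_a\|E_a\|$. This norm is submultiplicative.

**Step 1: the program.** Divide $[0,1]$ into closed intervals at the points
$$\frac1{r\kappa}\Big[\Big(1+\frac1{16r}\Big)^j-1\Big],\qquad j=0,1,2,\dots$$
There are $b=O(r\log(2r\kappa))$ intervals. A *cell* of $\Delta_A$ is a nonempty subset obtained by confining each coordinate to one interval. The main variables are the matrices $P_\alpha$, subject to $I\preceq P_\alpha\preceq\kappa I$, and one symmetric matrix polynomial $Z_{A,\omega}$ of degree at most $D$ for each $A$ and each cell $\omega$.

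Each inequality in (5) evaluates $Z$ at no more than three arguments, all affine in its parameters. Assign a cell to each argument, in every possible way. The parameter values compatible with an assignment form a polytope of dimension $d\le2r-2$, defined in its affine hull by at most $6r$ inequalities. Triangulate each nonempty polytope by coning recursively from a vertex over the facets. This produces at most $(6r)^{2r}$ simplices.

On each simplex, use the barycentric coordinates $t=(t_1,\dots,t_d)$ and $t_0=1-\sum_{j\ge1}t_j$. Substituting the assigned polynomials turns the left-hand side of the inequality into a matrix polynomial $\tilde\Phi(t)$, affine in the variables. We impose
$$\tilde\Phi(t)=\sum_{j=0}^dt_j\Sigma_j(t)+E(t),\qquad\|E\|_1\le\eta.\tag{14}$$
Here each $\Sigma_j$ is a matrix sum of squares of degree at most $2D$, and $E$ is a symmetric matrix polynomial of degree at most $2D+1$.

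Sums of squares are represented by positive semidefinite Gram matrices, and spectral norm bounds are LMIs. Hence (14) is a semidefinite constraint of size $(n+m)^2(2D+2)^{O(r)}$. There are at most $(M+3)|\mathcal S_{\mathcal H}|\,b^{3r}(6r)^{2r}$ such constraints. Since $D=O(\log(4r\kappa/\varepsilon))$ and $|\mathcal S|\le r|\mathcal S_{\mathcal H}|$, the size is as stated.

**Step 2: every feasible point yields a policy.** For each $\lambda\in\Delta_A$, select a cell $\omega\ni\lambda$ and set $Z_A(\lambda)=Z_{A,\omega}(\lambda)$. Every parameter value in (5) lies in a simplex associated with the selected cells. There $t_j\ge0$ and $|t^a|\le1$, so (14) gives $\tilde\Phi\succeq-\eta I$. Theorem 1 applies, since it requires no continuity of $Z_A$.

**Step 3: every certificate is feasible.** Let $P$ be a certificate bounded by $\kappa$, with $C_A$ as in Proposition 2. Choose a point $\lambda^\omega$ in each cell, and define
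$$L_\omega=P(\lambda^\omega),\qquad N_\omega(\lambda)=I-L_\omega^{-1/2}P(\lambda)L_\omega^{-1/2},$$
$$R_\omega(\lambda)=L_\omega^{-1/2}\sum_{j=0}^DN_\omega(\lambda)^j\,L_\omega^{-1/2},\qquad Z_{A,\omega}=C_AR_\omega C_A^\top.$$
For $\lambda\in\omega$, the choice of intervals gives $|\lambda_\alpha-\lambda^\omega_\alpha|\le\frac1{16r}\big(\lambda^\omega_\alpha+\frac1{r\kappa}\big)$. Since $I\preceq P_\alpha\preceq\kappa I$,
$$\pm\big(P(\lambda)-L_\omega\big)\preceq\frac1{16r}(L_\omega+I)\preceq\frac1{8r}L_\omega.$$
Thus $\|N_\omega\|\le1/(8r)$ on $\omega$.

Fix one of the simplices and regard everything as a function of $t$. An affine matrix function with norm at most $a$ at the vertices satisfies $\|\cdot\|_1\le(2d+1)a\le4ra$. For each argument and its assigned cell, we therefore have $\|N_\omega\|_1\le1/2$. The Neumann series and $L_\omega\succeq I$ give
$$\|P(\cdot)^{-1}\|_1\le2,\qquad\|R_\omega\|_1\le2,\qquad\|P(\cdot)^{-1}-R_\omega\|_1\le2^{-D}.$$

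Both sides of (6) are absolutely convergent power series that agree on the simplex, so their coefficients coincide. Replace each inverse by the corresponding $R_\omega$. This turns $\Phi$ into $\tilde\Phi$, and each $H_h$ into a polynomial $\tilde H_h$ of degree at most $D$. By Proposition 2,
$$\|H_h\|_1,\ \|\tilde H_h\|_1\le13\kappa,\qquad\|\Lambda_h\|_1\le4r\kappa,$$
$$\|H_h-\tilde H_h\|_1,\ \|\Phi-\tilde\Phi\|_1\le6\kappa\,2^{-D}.$$
The polynomial $E=\tilde\Phi-\sum_h\tilde H_h^\top\Lambda_h\tilde H_h$ has degree at most $2D+1$. Subtracting (6) shows that
$$\|E\|_1\le\big(6\kappa+4\cdot13\kappa\cdot4r\kappa\cdot6\kappa\big)2^{-D}\le2^{11}r\kappa^3\,2^{-D}\le\eta.$$
Finally, $\Lambda_h=\sum_{j=0}^dt_j\Lambda_{h,j}$, where the vertex values $\Lambda_{h,j}$ are positive semidefinite. Hence (14) holds with $\Sigma_j=\sum_h\tilde H_h^\top\Lambda_{h,j}\tilde H_h$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the infimum of any objective $f(P)$ over the SDP is at most its global infimum over the certificates bounded by $\kappa$. Every feasible point gives a policy with $J^\phi\le(1+\varepsilon)V_P$.*

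The objective $\sum_\alpha\operatorname{trace}P_\alpha$ of [1] requires one SDP. The objective $V_P(x_0)$ requires one SDP per node of $\mathcal H$. No starting point is needed. If a certificate is already known, taking $\kappa$ at least its total trace makes the bound on $P$ vacuous for the trace objective.

### 5.2 Lossless formulation for dual De Bruijn graphs

The dual De Bruijn graph of order $\ell\ge1$ has the words of length $\ell$ as its nodes. Its edges are $(iv,vj,i)$, for $i,j\in\langle M\rangle$ and words $v$ of length $\ell-1$. As in [1], we take $\mathcal S_{\mathcal H}=\{\mathcal S\}$, so there is a single gain. The width is $M^\ell$, which makes Theorem 2 expensive. However, the node occupied at any time is revealed $\ell$ steps later, and this allows a direct construction.

The variables are $P_w$ and $Z_w\succeq0$ for words $w$ of length $\ell$, and $U_v\in\mathbb R^{m\times n}$ for shorter words $v$. Define the affine expressions
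$$X_\emptyset=I,\qquad X_{vi}=A_iX_v+B_iU_v.$$
Let $O_w$ be the vertical stack of the matrices $X_v$ and $U_v$ over the $\ell$ proper prefixes $v$ of $w$, including the empty one. For all edges and all nodes, we impose
$$G_jZ_{iv}G_j^\top\preceq\begin{bmatrix}S_{vj}&0\\0&I\end{bmatrix},\qquad\begin{bmatrix}P_w&X_w^\top&O_w^\top\\X_w&S_w&0\\O_w&0&I\end{bmatrix}\succeq0.\tag{15}$$
Together with $Z_w\succeq0$, these are $M^{\ell+1}+2M^\ell$ LMIs, each of order at most $2n+\ell(n+m)$.

**Theorem 3.** *For the dual De Bruijn graph of order $\ell$ with $\mathcal S_{\mathcal H}=\{\mathcal S\}$, the SDP (15) dominates the set of all certificates within the factor $1$.*

*Proof.* By (3) and the definition of $q$, the two constraints in (15) are equivalent to
$$q_{Z_{iv}}(x,u)\ge c(x,u)+q_{S_{vj}}(A_jx+B_ju)\qquad\forall x,u,\tag{16}$$
$$x^\top P_wx\ge|O_wx|^2+q_{S_w}(X_wx)\qquad\forall x.\tag{17}$$

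Let $P$ be a certificate with gain $K$. Put $C=\begin{bmatrix}I\\K\end{bmatrix}$, $F_i=A_i+B_iK$ and $U_v=KX_v$. Then $X_v$ is the closed-loop transition matrix along $v$, and $|O_wx|^2$ is the cost of the first $\ell$ steps along $w$. Let $\Pi_w=P_w-O_w^\top O_w$.

The first $\ell$ labels of any path leaving $w$ spell $w$. Iterating (1) along such a path gives $\Pi_w\succeq X_w^\top X_w$. Splitting the cost along $ivj$ in two ways gives
$$O_{iv}^\top O_{iv}+X_{iv}^\top C^\top CX_{iv}=C^\top C+F_i^\top O_{vj}^\top O_{vj}F_i.$$
Subtracting this from (1) on the edge $(iv,vj,i)$, we get
$$\Pi_{iv}\succeq X_{iv}^\top C^\top CX_{iv}+F_i^\top\Pi_{vj}F_i.\tag{18}$$

The function $y\mapsto\min\{x^\top\Pi_wx:X_wx=y\}$ is a positive definite quadratic form on the range of $X_w$, and is $+\infty$ elsewhere. It therefore equals $q_{S_w}$ for some $S_w\succeq0$, and (17) holds. Since $X_{vj}F_i=F_jX_{iv}$, inequality (18) implies
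$$q_{S_{iv}}(y)\ge|Cy|^2+q_{S_{vj}}(F_jy)\qquad\forall y.$$
Set $Z_w=CS_wC^\top$. Then $q_{Z_w}(y,u)$ equals $q_{S_w}(y)$ when $u=Ky$, and $+\infty$ otherwise. This proves (16), so $P$ extends to a feasible point.

Conversely, take any feasible point. Put $W_w=q_{S_w}$ for words of length $\ell$. For shorter words, define recursively
$$W_v(x)=\min_u\Big[c(x,u)+\max_iW_{vi}(A_ix+B_iu)\Big].$$
Because $c$ is coercive in $u$, these extended-valued functions are lower semicontinuous and the minima are attained. Using the inputs $U_vx$ and then (17), we obtain $W_\emptyset\le V_P$.

Let $V$ be the minimum of $W_v$ over all words of length at most $\ell$. It is finite, and $V\le V_P$. At each $x$, choose a minimizing word. If its length is less than $\ell$, let $\phi(x)$ attain the minimum in the recursion. If it is a word $w$ of length $\ell$, let $\phi(x)$ minimize $q_{Z_w}(x,\cdot)$. Then (2) holds, by the recursion in the first case and by (4) and (16) in the second. Hence $J^\phi\le V_P$. ∎

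**Remark 2.** The building benchmark of [1] has $M=4$. Alternating optimization on the dual graph of order one gives $V_P(x_0)=1279.75$ there. The SDP on the primal De Bruijn graph with $256$ nodes, solved with a log-determinant objective, gives $1476.04$. By Theorem 3, minimizing $V_P(x_0)$ under $24$ LMIs matches or improves the first value. This is a deduction from the reported certificate; we have not run the experiment.

## 6 Comparison with complete graphs

On a complete graph, the LMIs of [1, Section 5.2] express (1) with singleton sets. The next example shows that they cannot replace Theorem 2, even when the input has no effect.

Let $\ell\ge1$, $n=2\ell$, $m=1$, $M=4$ and $B_i=0$. Write $x=(y_1,y_2)$ with $y_1,y_2\in\mathbb R^\ell$. Let $\Theta_\pm$ map $e_j$ to $e_{j+1}$ for $j<\ell$, and $e_\ell$ to $\pm e_1$. With $\tau=1/(8(\ell+1))$ and $\gamma=1-2\tau$, define
$$A_1x=\sqrt\gamma\,(y_1,y_1),\qquad A_2x=\sqrt\gamma\,(y_2,y_2),$$
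$$A_3x=\sqrt\gamma\,(\Theta_+y_1,\Theta_+y_2),\qquad A_4x=\sqrt\gamma\,(\Theta_+y_1,\Theta_-y_2).$$
Let $\mathcal G$ have nodes $1$ and $2$, loops labeled $3$ and $4$ at both nodes, and the edges $(i,j,i)$ for $i,j\in\{1,2\}$. The single set $\{1,2\}$, with a loop for every label, is a reachability graph of width two.

**Theorem 4.** *This system has a certificate on $\mathcal G$ bounded by $\kappa=64(\ell+1)^2$. In particular, the SDP of Theorem 2 with $\varepsilon=1$ is feasible and has size $n^2(\log_2 2n)^{O(1)}$. Every complete graph on which (1) is feasible with singleton sets has at least $(3/2)^{n/2}$ nodes.*

*Proof.* Take $K=0$ and $x^\top P_ix=\tau^{-2}(|y_i|^2+\tau|y_{3-i}|^2)$ for $i=1,2$. On every edge $(\alpha,\beta,i)$ of $\mathcal G$,
$$A_i^\top P_\beta A_i\preceq\gamma(1+\tau)P_\alpha\preceq(1-\tau)P_\alpha\preceq P_\alpha-I.$$
Also $P_\alpha\preceq\tau^{-2}I=\kappa I$ and $\|G_i\|^2\le3\le\kappa$. This proves the first two assertions.

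Now consider a complete graph with $N$ nodes and a solution of (1) on it, with quadratic forms $V_\alpha$. Keep one outgoing edge for each node and label. Put $a_j(\alpha)=V_\alpha(e_j,e_j)>0$, and choose a node $\alpha$ minimizing $\prod_{j=1}^\ell a_j(\alpha)$.

A word in $\{3,4\}^\ell$ maps each $(e_j,e_j)$ to $\gamma^{\ell/2}(e_j,s_je_j)$. Every sign vector $s\in\{\pm1\}^\ell$ arises from exactly one word. At least $2^\ell/N$ of these words lead from $\alpha$ to the same node $\beta$. Among their sign vectors, at least $\ell-\log_2N$ coordinates take both values.

Let $\beta_1$ and $\beta_2$ be the successors of $\beta$ under the labels $1$ and $2$. Then $V_\beta(y_1,y_2)\ge\gamma V_{\beta_i}(y_i,y_i)$ for $i=1,2$. Hence, for every $j$,
$$a_j(\alpha)\ge\gamma^{\ell+1}\sqrt{a_j(\beta_1)a_j(\beta_2)}.$$
If coordinate $j$ takes both signs, average over the two signs. The parallelogram law gives the stronger bound
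$$a_j(\alpha)\ge\gamma^\ell\big(V_\beta(e_j,0)+V_\beta(0,e_j)\big)\ge2\gamma^{\ell+1}\sqrt{a_j(\beta_1)a_j(\beta_2)}.$$
Multiplying over $j$ and using the minimality of $\alpha$, we get $1\ge\gamma^{\ell(\ell+1)}2^\ell/N$. Since $\gamma^{\ell+1}\ge1-2\tau(\ell+1)=3/4$, it follows that $N\ge(3/2)^\ell$. ∎

## 7 Conclusion

In the linear-quadratic setting, the guarantees of path-complete synthesis can be obtained by convex optimization once local policies are allowed to be nonlinear. At fixed width, one SDP of polynomial size matches every certificate bounded by $\kappa$ within $1+\varepsilon$, with polylogarithmic dependence on $\kappa/\varepsilon$. Complete graphs may need exponential size for the same task. On dual De Bruijn graphs, there is no loss and no bound on the certificates.

The general construction has large constants, and its policy requires an online maximization over simplices of dimension at most $r-1$. We have not assessed it numerically. It remains open whether the exponential dependence on the width is necessary, and whether every pair of graphs admits a lossless SDP of polynomial size.
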